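# Kernel-Guided Training of Implicit Generative Models with Global Stability Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witness points were added to the training of implicit generative models with the guarantee that they do not damage local stability. We show that they can create global stability. Add a single witness point of large weight to any smooth divergence, and redraw that point at arbitrarily rare random times. For an open and dense set of generators in dimension at least two, training on realizable data then converges exponentially from every initialization, whatever spurious minima the divergence has. The generator is never perturbed or restarted. For degenerate generators such as ReLU networks, we prove a local guarantee that needs neither redrawing nor realizability. The loss falls to the approximation error, with the optimal leading constant one.

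## 1 Introduction

An implicit generative model is usually trained by descending a nonconvex discrepancy that an adversary keeps changing. Mehrjou, Jitkrittum, Muandet and Schölkopf [1] proposed to guide this process with trainable *witness points*. Their algorithm is called GLOCAD, or Auto-GLOCAD when an encoder is also trained. Their Proposition 1 asserts that if the generator can produce the data distribution, then the corresponding equilibrium is locally exponentially stable.

That statement leaves open whether witness points help far from equilibrium, as the experiments in [1] suggest. It also needs a nondegeneracy hypothesis. The proof obtains only a semidefinite Jacobian block, and Section 4 shows that the exponential rate can fail.

**Previous work.** The local theory [2, 3, 4] linearizes at a nondegenerate equilibrium or manifold of equilibria. Kernel discriminators can have bad stable equilibria [5], and without realizability a Nash equilibrium need not exist [6]. Global results cover special Gaussian models [7] or assume that the gradient dominates the loss. The recent preconditioned method of Kang et al. [8], for example, assumes gradient dominance and a projection condition that excludes spurious stationary points created by the parametrization. For misspecified data, the oracle inequalities of [9] concern global minimizers, and input-to-state bounds [10] concern a single perturbed gradient flow.

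We borrow several ideas. The link between random switching and controllability is from [11, 12], and our local contraction resembles the randomized Kaczmarz method [13]. Wojtowytsch [14] showed that noise vanishing only at global minimizers can drive a descent method to them. There the noise is assumed nondegenerate, whereas we must prove that witness points supply suitable directions. Our local theorem adapts the curve-selection and finite-length arguments of Łojasiewicz theory [15] and the treatment of backpropagation in [16].

**Our contribution.** After fixing notation (Section 2), we prove three results (Section 3).

- Theorem 1 replaces local by global exponential stability, under a necessary and sufficient condition that we call guidability.
- Theorem 2 shows that generic generators satisfy the hypotheses of Theorem 1.
- Theorem 3 removes realizability, nondegeneracy and smoothness of the generator from the local guarantee.

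Section 4 verifies guidability for Gaussian mixtures with any number of modes and shows which hypotheses are needed.

## 2 Background

Let $Q_\theta$ be the law of $G_\theta(z)\in\mathbb R^d$ for $z$ uniform on $Z=[0,1]^q$, and let $P$ be the data distribution. The parameter $\theta$ lies in a compact convex polytope $\Theta\subset\mathbb R^p$ with nonempty interior. A smooth encoder $E_\psi:\mathbb R^d\to\mathbb R^{d'}$ has its parameter in a compact box $\Psi$. GLOCAD is the case where $\Psi$ is a point and $E_\psi$ is the identity.

**Maximum mean discrepancy (MMD).** Let $k(x,y)=\kappa(x-y)$, where $\kappa\ne0$ is positive definite, real analytic and integrable. Gaussian kernels and their sums are examples. All derivatives of $\kappa$ are bounded, and its Fourier transform is positive on an open set. For a signed measure, or a compactly supported Schwartz distribution, $u$, put

$$\|u\|_\psi^2=(u\otimes u)\,k(E_\psi\cdot,E_\psi\cdot).$$

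Then $\mathrm{MMD}^2=\|Q_\theta-P\|_\psi^2$.

**Objective function.** The adversary's state is $\phi=(\psi,v_1,\dots,v_J)\in\Phi=\Psi\times\mathbb R^{d'J}$. Given a base loss $\mathcal D$, the objective of [1] is

$$\mathcal L(\theta,\phi)=\mathcal D(\theta,\psi)+\frac\lambda J\sum_{j=1}^J w_\theta(\psi,v_j)^2,\qquad w_\theta(\psi,v)=\int k(E_\psi(x),v)\,d(Q_\theta-P)(x).$$

**Training dynamics.** With a learning-rate ratio $\tau\ge0$, gradient descent-ascent reads

$$\dot\theta\in-\nabla_\theta\mathcal L-N_\Theta(\theta),\qquad \dot\phi\in\tau\nabla_\phi\mathcal L-N_\Phi(\phi).\tag{1}$$

The normal cones $N$ model weight clipping and vanish in the interior. There, for $\tau=1$ and $\mathcal D=\mathrm{MMD}^2$, this is the system analyzed in the stability proof of [1], which also omits the reconstruction loss. An equilibrium is *desirable* if $Q_\theta=P$.

## 3 Adversarial Training via Refreshed Witness Points

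### 3.1 Refreshing the Witness Points

The *refreshed dynamics* follow (1), except that at the times of a Poisson process of rate $\beta>0$ the state $\phi$ is redrawn independently from a law $\nu$ with full support in $\Phi$. For GLOCAD only the witness points are redrawn. The rule does not look at the loss, and $\beta$ may be arbitrarily small.

Until Section 3.3 we assume that $P=Q_{\theta^*}$, and that $w$ is $C^2$ in $(\theta,\psi,v)$ with bounded derivatives. We use three definitions.

- The base loss is *admissible* if it is $C^2$ and nonnegative, and $\mathcal D$ and $\nabla_\theta\mathcal D$ vanish at $\theta^*$ for all $\psi$. Examples are $\mathcal D=0$ and, for a smooth generator, $\mathrm{MMD}^2$ with any encoder.
- The point $\theta^*$ is *regular* if the vectors $\nabla_\theta w_{\theta^*}(\psi,v)$ span $\mathbb R^p$. For GLOCAD this says that the Hessian of $\mathrm{MMD}^2$ is positive definite at $\theta^*$.
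- The point $\theta^*$ is *guidable* if from every $\theta\in\Theta$ one can get arbitrarily close to $\theta^*$ by following finitely many *frozen flows* $\dot\theta\in-\nabla_\theta [w_\theta(\psi,v)^2]-N_\Theta(\theta)$, each with a fixed $(\psi,v)$.

Lemma B.1 shows that guidability follows from the condition

$$\text{for each }\theta\ne\theta^*\text{ there is a }(\psi,v)\text{ with }\quad w_\theta(\psi,v)\,\langle\nabla_\theta w_\theta(\psi,v),\theta-\theta^*\rangle>0.\tag{2}$$

One helpful location is enough, even if almost all the others pull the wrong way.

### 3.2 Global Stability Analysis

**Theorem 1.** *Let $\theta^*$ be regular. The following are equivalent.*

*(a) $\theta^*$ is guidable.*

*(b) For every admissible $\mathcal D$ there is a $\lambda_0$ with the following property. For all $\lambda\ge\lambda_0$, $J\ge1$, $\tau\ge0$, $\beta>0$ and $\nu$, there are $C,c>0$ such that, from every initial state, the refreshed dynamics satisfy*

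$$\mathbb E\,\sup_{t\ge T}|\theta_t-\theta^*|^2\le Ce^{-cT}\,|\theta_0-\theta^*|^2\qquad\text{for all }T\ge0.\tag{3}$$

By the Borel–Cantelli lemma, (3) also gives exponential convergence almost surely.

Let $\mathcal G$ be the Banach space of generators $G:\Theta\times Z\to\mathbb R^d$ whose $\theta$-derivatives of order at most two are jointly continuous, with the supremum norm of these derivatives.

**Theorem 2.** *Consider GLOCAD with $d\ge2$ and any $p,q\ge1$. The generators for which every $\theta^*\in\Theta$ is regular and satisfies (2) form an open and dense subset of $\mathcal G$. For each of them, Theorem 1(b) holds for every realizable data distribution.*

*Proof idea.* With positive probability the refreshes imitate any prescribed schedule of witness points, and near $\theta^*$ no schedule does harm to first order. This gives Theorem 1 (Appendix A). If (2) fails, a directional derivative of $w_\theta$ vanishes wherever $w_\theta$ changes sign. For $d\ge2$ this imposes arbitrarily many equations on finitely many unknowns, which gives Theorem 2 (Appendix B).

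### 3.3 Degenerate Generators and Non-Realizable Data

A fixed network architecture need not be generic. For instance, two identical hidden units stay identical under every gradient flow. For such generators we strengthen the local guarantee for the unrefreshed system (1).

Call $G$ *piecewise analytic* if it is continuous and $\Theta\times Z$ is covered by finitely many sets

$$C_\alpha=\{(\theta,z)\in\Theta\times Z:A_\alpha(\theta)z\le b_\alpha(\theta)\},$$

with $A_\alpha,b_\alpha$ polynomial, on each of which $G$ equals a map $G^\alpha$ that is analytic near $\Theta\times Z$. This includes networks with analytic activations. It also includes ReLU and leaky ReLU networks with an analytic output layer, of any width and depth.

Fix a compact $X\subset\mathbb R^d$ containing all generator outputs. Assume that $E$ is analytic near $\Psi\times\mathbb R^d$, and that each $E_\psi$ is injective on $X$ with injective differential there. Take $\mathcal D=\mathrm{MMD}^2$. Then $\mathcal L=\|Q_\theta-P\|_\phi^2$ for the Hilbert norm

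$$\|u\|_\phi^2=\|u\|_\psi^2+\frac\lambda J\sum_j u\big(k(E_\psi\cdot,v_j)\big)^2.$$

In (1), $\nabla_\theta\mathcal L$ now stands for any vector $\int_Z M(z)^\top\nabla f(G_\theta(z))\,dz$. Here $f(x)=2\langle\delta_x,Q_\theta-P\rangle_\phi$, and $M(z)$ is a measurable selection from the convex hull of $\{\partial_\theta G^\alpha(\theta,z):(\theta,z)\in C_\alpha\}$. Backpropagation returns such a vector.

**Theorem 3.** *In this setting fix any $\theta^*\in\Theta$, and fix $\lambda,\tau,J$. There are $\rho,b,C>0$ such that the following holds for every distribution $P$ on $X$ with $\varepsilon:=\sup_\phi\mathcal L(\theta^*,\phi)^{1/2}\le\rho$. Every solution of (1) with $\mathcal L(\theta_0,\phi_0)\le\rho^2$ satisfies*

$$\mathcal L(\theta_t,\phi_t)^{1/2}\le\varepsilon+\varepsilon^{1+b}+C(1+t)^{-1/2-b}\qquad\text{for all }t\ge0.\tag{4}$$

*If $\varepsilon=0$, the solution has length at most $C\mathcal L(\theta_0,\phi_0)^b$ and converges to a desirable equilibrium.*

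For example, run GLOCAD on the empirical measure of $n$ samples from $Q_{\theta^*}$. Then $\mathbb E\,\varepsilon^2\le(1+\lambda\kappa(0))\kappa(0)/n$. From a good initialization, the MMD to $Q_{\theta^*}$ is therefore $O(n^{-1/2})$ in probability, uniformly over $t\ge n$.

*Proof idea.* Even at a singular parameter, some short direction shrinks $Q_\theta-Q_{\theta^*}$ almost radially. It lowers the loss whenever the loss is slightly above $\varepsilon^2$, and the adversary is too slow to compensate. Appendix C has the details.

## 4 Analytical Examples

Throughout this section we use GLOCAD with a Gaussian kernel.

**Mixture of Gaussians.** Let $Q_\theta=\sum_{i=1}^n\pi_i\mathcal N(y_i,\sigma^2I)$ in any dimension $d\ge1$, with trainable weights and means. Let $\Theta$ be given by

$$\pi_i\ge\Delta,\qquad |y_i|_\infty\le R,\qquad y_{i+1,1}-y_{i,1}\ge\Delta,$$

where $\Delta>0$ and $\pi_n=1-\sum_{i<n}\pi_i$. After a generic rotation, every such mixture with distinct means and positive weights lies in one of these sets. We claim that every $\theta^*$ is regular and satisfies (2).

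For a centered Gaussian function $g$ of some variance $\varsigma^2$, we have $w_\theta(v)=\sum_i[\pi_ig(v-y_i)-\pi_i^*g(v-y_i^*)]$. In a direction $\xi=(\dot\pi,\dot y)\neq0$,

$$\langle\nabla_\theta w_\theta(v),\xi\rangle=\sum_i\big(\dot\pi_i+\pi_i\varsigma^{-2}\langle\dot y_i,v-y_i\rangle\big)\,g(v-y_i).$$

Let $i$ be the last index with $(\dot\pi_i,\dot y_i)\ne0$. Choose a unit vector $e$ near the first axis such that $\langle y_j,e\rangle$ and $\langle y_j^*,e\rangle$ increase strictly in $j$, and such that $\langle\dot y_i,e\rangle\ne0$ if $\dot y_i\ne0$.

At $v=te$ with $t$ large, term $i$ dominates. Its sign is that of $\langle\dot y_i,e\rangle$, or that of $\dot\pi_i$ if $\dot y_i=0$. This proves regularity. For $\xi=\theta-\theta^*$, the terms of $w_\theta(te)$ with index above $i$ vanish, and term $i$ dominates with the same sign. This proves (2).

Thus one refreshed witness point learns any number of modes. For two modes, [1] observed numerically that one witness point can suffice.

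**Translated template.** Let $G_\theta(z)=\theta+H(z)$ with $H$ bounded. Given $\xi\ne0$, take $v$ so far in the direction $\xi$ that $\langle\xi,v-G_\theta(z)\rangle>0$ for all $\theta$ and $z$. Then $\langle\nabla_\theta w_\theta(v),\xi\rangle>0$ throughout $\Theta$. This gives regularity and, by integrating along $\xi=\theta-\theta^*$, condition (2).

Now take $Q_\theta=\frac12(\delta_{\theta-5}+\delta_{\theta+5})$, $\Theta=[-15,15]$, $\theta^*=0$ and $\kappa(x)=e^{-x^2/2}$. Then

$$\mathcal D=\mathrm{MMD}^2=\text{const}-\kappa(\theta)-\tfrac12\kappa(\theta-10)-\tfrac12\kappa(\theta+10).$$

Its derivative is negative at $9$ and positive at $11$. For small $\lambda$ the interval $[9,11]$ is therefore invariant, whatever the witness points do. So the threshold $\lambda_0$ is needed.

The interval also contains a critical point $\bar\theta$ of $\mathcal D$. The function $w_{\bar\theta}$ has integral zero, so it vanishes somewhere. Placing all witness points there gives an undesirable equilibrium of (1) for every $\lambda$. So refreshing is needed too.

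**Degenerate location.** Let $G_\theta(z)=\theta^m$ with $m\ge2$, $P=\delta_0$ and $\mathcal D=\mathrm{MMD}^2$. Near zero, $\mathcal L\asymp\theta^{2m}$ and $|\dot\theta|\le C|\theta|^{2m-1}$. For small $\theta_0\neq0$ it follows that $\mathcal L^{1/2}\ge c(1+t)^{-m/(2m-2)}$. Hence realizability alone does not give the exponential rate stated in [1]. Also, the number $1/2$ in (4) cannot be raised uniformly over generators.

**Misspecified location.** Let $G_\theta(z)=\theta$, $\theta^*=0$, $P=\frac12(\delta_{-\sigma}+\delta_\sigma)$ and $\mathcal D=\mathrm{MMD}^2$. The function $w_0$ is even and has Fourier transform $(1-\cos\sigma\omega)\hat\kappa(\omega)\ge0$, so $|w_0|$ is largest at $0$. The state $\theta=v_1=\dots=v_J=0$ is then an equilibrium with $\mathcal L=\varepsilon^2$. Letting $\sigma\to0$ shows that the coefficient of $\varepsilon$ in (4) is optimal.

## 5 Conclusion

For generic generators, a refreshed witness point of large weight leaves the data distribution as the only attractor. For degenerate networks, the original dynamics obey a sharp local oracle inequality. All our results concern continuous time and exact gradients. The constants come from compactness and may be very poor, so we claim no polynomial running time. Choosing $\nu$ to make the rate in (3) efficient remains open.

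# Supplementary

We use the following facts about $\dot y\in F(y)-N_K(y)$, for $K$ closed and convex [17]. At almost every time, $\dot y$ is orthogonal to $N_K(y)$, so $|\dot y|\le|F(y)|$. If $F$ is Lipschitz, solutions exist and are unique. Since $N_K$ is monotone, they obey the usual Gronwall bound under changes of the initial point and of the drift.

## A Global Stability: Proof of Theorem 1

To see that (b) implies (a), take $\mathcal D=0$, $J=1$ and $\tau=0$. Every sample path is then a concatenation of frozen flows, and almost every path converges to $\theta^*$.

Now assume (a). Put

$$\delta=\theta-\theta^*,\qquad x=|\delta|^2,\qquad a(\psi,v)=\nabla_\theta w_{\theta^*}(\psi,v),\qquad A(\phi)=\frac1J\sum_ja(\psi,v_j)a(\psi,v_j)^\top.$$

By Taylor's theorem, both $w_\theta$ and $\langle\nabla_\theta w_\theta,\delta\rangle$ equal $\langle a,\delta\rangle+O(x)$. Likewise $\langle\nabla_\theta\mathcal D,\delta\rangle=2\mathcal D+o(x)$, uniformly in $\psi$. Since $\mathcal D\ge0$ and $\langle\delta,n\rangle\ge0$ for $n\in N_\Theta(\theta)$,

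$$\dot x\le-4\lambda\,\delta^\top A(\phi)\delta+\big(\omega(|\delta|)+C_0\lambda|\delta|\big)x.\tag{5}$$

Here $\omega$ is nondecreasing with $\omega(0+)=0$, and neither $\omega$ nor $C_0$ depends on $\lambda,J,\tau,\beta,\nu$. Also $|\dot\theta|\le\Lambda|\delta|$ for some $\Lambda=\Lambda(\lambda)$, because $\nabla_\theta\mathcal L$ vanishes at $\theta^*$.

By regularity there are $p$ pairs $(\psi^i,v^i)$ whose vectors $a_i$ satisfy $\frac1p\sum_ia_ia_i^\top\succeq2\alpha I$ for some $\alpha>0$. Fix $r_0>0$ with $\omega(2r_0)+2C_0r_0\le\alpha$, and assume $\lambda\ge1$.

**Step 1: imitating a schedule.** Let $(\psi(t),v(t))$ be piecewise constant on a bounded interval, and let $\eta>0$. We claim that there is an event of positive probability, determined by the refreshes alone, with the following property. For every initial state, the encoder parameter and all witness points are within $\eta$ of the schedule, outside a set of times of measure at most $\eta$.

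Between refreshes the speed of $\phi$ is bounded by some $B$. Cut the interval into equal pieces of length $h'$. Require exactly one refresh in each piece, landing within $\eta/2$ of the value $(\psi,v,\dots,v)$ scheduled at its left end. This has positive probability because $\nu$ has full support.

On this event the error is at most $\eta/2+2Bh'$, except on the first piece and on at most two pieces per switch. A small $h'$ proves the claim.

**Step 2: reaching the ball of radius $r_0$.** For each $\bar\theta\in\Theta$, guidability gives a schedule of some duration $S$ whose frozen flows take $\bar\theta$ to within $r_0/4$ of $\theta^*$. In the time variable $\lambda t$, the generator's drift is

$$-\frac1J\sum_j\nabla_\theta [w_\theta(\psi,v_j)^2]-\frac1\lambda\nabla_\theta\mathcal D.$$

Apply Step 1 to the schedule run $\lambda$ times faster. By Gronwall's inequality, on the resulting event the true endpoint differs from the scheduled one by at most

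$$e^{CS}\big(|\theta_0-\bar\theta|+CS/\lambda+C(S+\lambda)\eta\big),$$

with $C$ independent of $\lambda,J,\tau,\beta,\nu$.

Cover $\Theta$ by finitely many balls, centered at points $\bar\theta$, on which the first term contributes at most $r_0/4$. Choose $\lambda_0\ge1$ so that the second term does the same for these finitely many schedules. Given $\lambda\ge\lambda_0$, choose $\eta$ so that the third term does too.

Thus from every state the generator reaches $|\delta|\le r_0$ at one of finitely many prescribed times, with probability bounded below. From now on $\lambda\ge\lambda_0$ and $J,\tau,\beta,\nu$ are fixed.

**Step 3: contraction inside the ball.** On a window $[0,h]$ we have $|\delta_t-\delta_0|\le(e^{\Lambda h}-1)|\delta_0|$. For small $h$ this gives $x_t\le2x_0$.

Apply Step 1 to the schedule that spends time $h/p$ at each $(\psi^i,v^i)$. We obtain an event $\mathcal E$ of probability $p_0>0$ on which $\int_0^hA(\phi_t)\,dt\succeq\frac32\alpha hI$. If $h$ was chosen small enough, then on $\mathcal E$ we also have $\int_0^h\delta_t^\top A(\phi_t)\delta_t\,dt\ge\alpha hx_0$. By (5),

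$$x_h\le(1-2\alpha\lambda h)\,x_0\qquad\text{on }\mathcal E,\text{ whenever }|\delta_0|\le r_0.\tag{6}$$

If $|\delta_0|\le r$, then (5) gives $x_h\le[1+2h(\omega(2r)+2C_0\lambda r)]x_0$ for every outcome. Choose $r\le r_0$ so that the bracket is at most $1+p_0\alpha\lambda h$. Combining this with (6),

$$\mathbb E\,x_h\le(1-p_0\alpha\lambda h)\,x_0\qquad\text{whenever }|\delta_0|\le r.\tag{7}$$

**Step 4: a global Lyapunov function.** Let $y=\min(x,r^2)$. Since $\Theta$ is bounded, $y\le x\le Cy$. Starting from $t_0=0$, define stopping times as follows.

- If $x_{t_n}<r^2$, set $t_{n+1}=t_n+h$. Then (7) applies.
- Otherwise, wait for the duration prescribed in Step 2, and then for a fixed number of windows large enough for (6) to reduce $r_0^2$ to $r^2/2$. With conditional probability at least some $p_1>0$, all the required events occur and $y_{t_{n+1}}\le r^2/2$. In every case $y_{t_{n+1}}\le r^2=y_{t_n}$.

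These bounds are uniform in $\phi_{t_n}$. Hence $\mathbb E\,y_{t_n}\le(1-c_1)^nx_0$ for some $c_1>0$.

The increments $t_{n+1}-t_n$ lie in a fixed interval $[h,T_1]$, and $x_t\le e^{2\Lambda T_1}x_{t_n}$ on $[t_n,t_{n+1}]$. Therefore

$$\sup_{t\ge T}x_t\le C\sum_{n\ge T/T_1-1}y_{t_n}.$$

Taking expectations gives (3). ∎

## B Generic Guidability: Proof of Theorem 2

**Lemma B.1.** *Condition (2) implies guidability.*

*Proof.* Let $S$ be the closure of the set reachable from a given point by frozen flows. It is compact, and by continuous dependence it is invariant under every frozen flow. Let $\theta\in S$ be nearest to $\theta^*$. If $\theta\ne\theta^*$, the frozen flow supplied by (2) strictly decreases the distance to $\theta^*$, which is a contradiction. ∎

Write $\mu_\theta(v)=\int_Zk(G_\theta(z),v)\,dz$, so that $w_\theta=\mu_\theta-\mu_{\theta^*}$. This function and its first two $\theta$-derivatives depend continuously on $G$, uniformly in $(\theta,v)$.

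Let $N=2p+1$ and fix distinct points $v_1^0,\dots,v_N^0$. Consider the following systems, each imposed for $i=1,\dots,N$.

1. $\langle\nabla_\theta\mu_\theta(v_i^0),\xi\rangle=0$. The unknowns are $(\theta,\xi)$ with $|\xi|=1$.
2. $\mu_\theta(v_i^0)=\mu_{\theta^*}(v_i^0)$. The unknowns are $(\theta,\theta^*)$ with $|\theta-\theta^*|\ge1/n$.
3. $\mu_\theta(v_i)=\mu_{\theta^*}(v_i)$ and $\langle\nabla_\theta\mu_\theta(v_i),\theta-\theta^*\rangle=0$. The unknowns are $(\theta,\theta^*)$ with $|\theta-\theta^*|\ge1/n$, together with points $v_i\in I_i$.

Here $n\ge1$ is an integer, and $I_1,\dots,I_N$ are pairwise disjoint closed segments with rational endpoints. There are countably many such systems. Each has more equations than unknowns, since $N>2p$ and $2N>N+2p$.

**Lemma B.2.** *For each of these systems, the generators for which it has no solution form an open dense set.*

*Proof.* Write the system as $F(y,G)=0$, with $y$ in a compact set $K$. Openness follows from compactness. For density we use a dimension count, as in Whitney's embedding theorem.

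Take a small closed ball $B$ in the interior of $Z$, and a continuous map $\chi:Z\to Z$ that is close to the identity and constant on $B$. Using a Peano curve, take a continuous $\gamma_0:Z\to\mathbb R^d$ with $\gamma_0(B)\supset[0,1]^d$. For small $\eta>0$, the generator

$$G^0_\theta(z)=G_\theta(\chi(z))+\eta\gamma_0(z)$$

is close to $G$, and every set $G_\theta^0(Z)$ has nonempty interior.

For any $\theta$ and any distinct $v_1,\dots,v_N$, the linear map

$$\mathcal B(\gamma)=\Big(\int_Z\langle\nabla_xk(G_\theta^0(z),v_i),\gamma(z)\rangle\,dz\Big)_{i\le N},\qquad\gamma\in C(Z;\mathbb R^d),$$

is onto $\mathbb R^N$. Otherwise some nontrivial sum $\sum_ic_ik(\cdot,v_i)$ would have zero gradient on an open set. Being analytic and integrable, it would vanish identically. Then $\sum_jc_je^{-\mathrm i\langle\omega,v_j\rangle}$ would vanish on the open set where $\hat\kappa>0$, forcing $c=0$.

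Now perturb $G^0$ in a direction $\pi(\cdot)\gamma(z)$, where $\pi$ is a polynomial on $\Theta$. In system 3, put $\xi=\theta-\theta^*$.

- Choose $\pi(\theta)=0$ and $\langle\nabla\pi(\theta),\xi\rangle=1$, and in system 3 also $\pi(\theta^*)=0$. The derivative equations then vary by $\mathcal B(\gamma)$, and the value equations do not vary.
- Choose $\pi(\theta)=1$ and $\pi(\theta^*)=0$. The value equations then vary by $\mathcal B(\gamma)$.

So $\partial_GF(y,G^0)$ is onto for every $y\in K$. By compactness, finitely many directions $H_1,\dots,H_M$ suffice for all $y$.

The map $(y,t)\mapsto F(y,G^0+\sum_jt_jH_j)$ is $C^1$, and we extend it in a $C^1$ manner across the boundary of $\Theta$. It is a submersion near $K\times\{0\}$. Its zero set there is a $C^1$ manifold of dimension less than $M$, so its projection to $t\in\mathbb R^M$ is a null set. For almost every small $t$, the system has no solution. ∎

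**Density.** By Baire's theorem, the generators for which none of the systems has a solution are dense. Fix such a generator. System 1 shows that every $\theta^*$ is regular.

Let $\theta\ne\theta^*$. By system 2, $w_\theta\not\equiv0$. Since $\kappa$ is integrable, $\int w_\theta(v)\,dv=0$, so $w_\theta$ takes both signs. As $d\ge2$, there are $N$ disjoint parallel segments with rational endpoints that join $\{w_\theta>0\}$ to $\{w_\theta<0\}$. On each segment the analytic function $w_\theta$ has finitely many zeros, and it changes sign at one of them, say $v_i$.

Suppose that (2) fails at $\theta$. Then $u(v)=\langle\nabla_\theta\mu_\theta(v),\theta-\theta^*\rangle$ satisfies $uw_\theta\le0$ everywhere. Along the segment, $u\le0$ on one side of $v_i$ and $u\ge0$ on the other, so $u(v_i)=0$. This solves system 3, which is a contradiction.

**Openness.** Let every $\theta^*$ be regular and satisfy (2) for the generator $G$. By compactness there are finitely many $v_i$ and a $c>0$ with $\max_i|\langle\nabla_\theta\mu_{\theta^*}(v_i),\xi\rangle|\ge c|\xi|$ for all $\theta^*$ and $\xi$. The bound persists near $G$, with $c/2$ in place of $c$.

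Taylor's theorem then gives (2) for $0<|\theta-\theta^*|\le r$, with one $r>0$ for all nearby generators. On the compact set $|\theta-\theta^*|\ge r$, condition (2) holds for $G$ with finitely many $v$ and a positive margin, so it also persists. ∎

## C Local Stability Without Realizability: Proof of Theorem 3

Put $r_\theta=Q_\theta-Q_{\theta^*}$ and $\|u\|=\max_\psi\|u\|_\psi$. By Cauchy–Schwarz, $\|u\|_\psi\le\|u\|_\phi\le C\|u\|_\psi$.

Every nonzero Schwartz distribution $u$ supported in $X$ has $\|u\|_\psi>0$. Indeed, $E_\psi$ embeds a neighborhood of $X$, so the push-forward of $u$ is nonzero and compactly supported. Its Fourier transform is entire and cannot vanish on the open set where $\hat\kappa>0$.

### C.1 Derivatives Along Curves

Let $T(\theta)$ consist of the vectors $\xi$ in the tangent cone of $\Theta$ at $\theta$ such that, for almost every $z$, the value $\partial_\theta G^\alpha(\theta,z)\xi$ is the same for all $\alpha$ with $(\theta,z)\in C_\alpha$. For such $\xi$ define the Schwartz distribution

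$$Q'_\theta[\xi](f)=\int_Z\langle\nabla f(G_\theta(z)),\partial_\theta G^\alpha(\theta,z)\xi\rangle\,dz.$$

Let $\theta_t$ be a Lipschitz curve in $\Theta$. For each $z$, the map $t\mapsto G_{\theta_t}(z)$ is a continuous selection of finitely many Lipschitz functions, so it is Lipschitz, uniformly in $z$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. By Fubini's theorem and dominated convergence, for almost every $t$ we therefore have $\pm\dot\theta_t\in T(\theta_t)$ and $\frac d{dt}Q_{\theta_t}=Q'_{\theta_t}[\dot\theta_t]$.

Every permitted value of $\nabla_\theta\mathcal L$ has inner product $2\langle Q_\theta-P,Q'_\theta[\xi]\rangle_\phi$ with each $\xi\in T(\theta)$. So along a solution of (1), almost everywhere,

$$\dot{\mathcal L}\le-|\dot\theta|^2+\tau|\nabla_\phi\mathcal L|^2,\qquad|\dot\theta|\,|\xi|\ge-2\langle Q_\theta-P,Q'_\theta[\xi]\rangle_\phi\quad\text{for all }\xi\in T(\theta).\tag{8}$$

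### C.2 A Short Radial Direction

**Lemma C.1.** *There are $C>0$ and $a\in(0,\frac12]$ such that for every $\theta\in\Theta$:*

*(i) $\|r_\theta\|\le C\|r_\theta\|_\psi$ for all $\psi$;*

*(ii) some $\xi\in T(\theta)$ satisfies $|\xi|\le C\|r_\theta\|^a$ and $\|r_\theta+Q_\theta'[\xi]\|\le C\|r_\theta\|^{1+a}$.*

*Proof.* Below, "definable" means globally subanalytic. We use these standard facts [18]:

- Definable sets are closed under first-order definitions, and include graphs of analytic functions restricted to compact polytopes.
- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A bounded definable function of one variable has a convergent Puiseux expansion at $0^+$.

For each $\theta$, the cube $Z$ is the union of a bounded number of simplices with disjoint interiors, each contained in the slice of a single $C_\alpha$. This is a first-order condition on the vertices and the labels $\alpha$, so they can be chosen as definable functions of $\theta$.

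Pull each simplex back to the standard simplex. The integrals defining $\|r_\theta\|_\psi^2$ and $\|r_\theta+Q'_\theta[\xi]\|_\psi^2$ become sums of products of volumes with functions that are analytic in $(\theta,\psi,\text{vertices})$ and polynomial in $\xi$. Both quantities are therefore definable. So is the relation $\xi\in T(\theta)$, because a definable set is null exactly when it has empty interior.

Now let $\theta(s)$, for small $s>0$, be a definable curve with $r_{\theta(s)}\ne0$. After replacing $s$ by a power of $s$, the curve and all vertices extend analytically to $s=0$. For small $s>0$ the labels and orientations of the simplices are constant. Hence, for smooth $f$, the $n$th Taylor coefficient of $s\mapsto r_{\theta(s)}(f)$ is $u_n(f)$, where $u_n$ is a Schwartz distribution supported in $X$.

The function $K(s,s',\psi)=\langle r_{\theta(s)},r_{\theta(s')}\rangle_\psi$ extends analytically near $\{(0,0)\}\times\Psi$, with Taylor coefficients $\langle u_n,u_{n'}\rangle_\psi$. It is not identically zero, so there is a first index $m$ with $u_m\ne0$. Then $K=(ss')^m\tilde K$, with $\tilde K$ analytic and $\tilde K(0,0,\psi)=\|u_m\|_\psi^2>0$. Since $\Psi$ is compact,

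$$\|r_{\theta(s)}\|_\psi\asymp s^m\quad\text{uniformly in }\psi.\tag{9}$$

If (i) failed, definable selection would give a curve along which $\min_\psi\|r_\theta\|_\psi/\|r_\theta\|\to0$. This contradicts (9).

For (ii), take $\xi=0$ if $r_\theta=0$. Otherwise put

$$h(\theta)=\inf_{\xi\in T(\theta)}\Big(|\xi|+\frac{\|r_\theta+Q_\theta'[\xi]\|}{\|r_\theta\|}\Big)\le1,\qquad H(\varrho)=\sup_{0<\|r_\theta\|\le\varrho}h(\theta),$$

with $\sup\emptyset=0$. Suppose that $H(0+)>0$. Then there is a definable curve along which $\|r_{\theta(s)}\|\to0$ and $h$ stays bounded below by a positive constant. By (9), $m\ge1$.

For almost every small $s$, the vector $\xi=-s\theta'(s)/m$ lies in $T(\theta(s))$. It satisfies $|\xi|=O(s)$ and

$$\|r_{\theta(s)}+Q'_{\theta(s)}[\xi]\|_\psi^2=\Big(1-\frac{s\partial_s}m\Big)\Big(1-\frac{s'\partial_{s'}}m\Big)K\,\Big|_{s'=s}=\frac{s^{2m+2}}{m^2}\,\partial_s\partial_{s'}\tilde K(s,s,\psi).$$

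With (9) this gives $h(\theta(s))=O(s)$ for these $s$, which is a contradiction. So $H(0+)=0$, and the Puiseux expansion of $H$ gives $H(\varrho)\le C\varrho^a$. Since $\|r_\theta\|$ is bounded, we may decrease $a$ to at most $\frac12$. ∎

### C.3 Decay of the Loss

Write $\ell=\mathcal L(\theta,\phi)^{1/2}$ and suppose that $\varepsilon<\ell\le1$. No constant below depends on $P$. By Lemma C.1(i),

$$\|r_\theta\|\le C(\ell+\varepsilon)\le2C\ell.$$

**The adversary is slow.** The last bound gives $\sup_{\phi'}\mathcal L(\theta,\phi')\le C\ell^2$. Each $\phi$-derivative of $\mathcal L$ is bounded on $\Phi$, uniformly in $\theta$ and $P$. On a fixed interval or on the line, the Landau–Kolmogorov inequality states that

$$\|F'\|_\infty\le C_n\big(\|F\|_\infty+\|F\|_\infty^{1-1/n}\|F^{(n)}\|_\infty^{1/n}\big).$$

Apply it along each coordinate of $\phi$, with $n\ge8/a$. This gives

$$|\nabla_\phi\mathcal L|\le C\ell^{2-a/4}.\tag{10}$$

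**The generator is fast.** Insert the vector $\xi$ of Lemma C.1(ii) into (8), and write

$$-Q'_\theta[\xi]=(Q_\theta-P)+(P-Q_{\theta^*})-(r_\theta+Q'_\theta[\xi]).$$

Cauchy–Schwarz yields

$$C\ell^a|\dot\theta|\ge2\ell\,(\ell-\varepsilon-C\ell^{1+a}).$$

Set $b=a/2$ and $\bar\varepsilon=\varepsilon+\varepsilon^{1+b}$, and consider the band $\bar\varepsilon<\ell\le3\rho\le1$. Treating the cases $\ell\ge2\varepsilon$ and $\ell<2\varepsilon$ separately shows that $\ell-\varepsilon\ge\ell^{1+b}/3$ in the band. For small $\rho$ the term $C\ell^{1+a}$ is then at most $(\ell-\varepsilon)/2$, so

$$|\dot\theta|\ge c\,\ell^{1-a}(\ell-\varepsilon)\ge\tfrac c3\,\ell^{2-a/2}.\tag{11}$$

**Conclusion.** Compare (10) with (11) and decrease $\rho$ again, so that $\tau|\nabla_\phi\mathcal L|^2\le\frac12|\dot\theta|^2$ in the band. By (8) and $a\le\frac12$, in the band

$$\dot\ell\le-\frac{|\dot\theta|^2}{4\ell}\le-c\,\ell^{1-2a}(\ell-\varepsilon)^2\le-c\,(\ell-\varepsilon)^{3-2a}.\tag{12}$$

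We have $\ell_0\le\rho$ and $\bar\varepsilon\le2\rho$. So $\ell$ never exceeds $\max(\ell_0,\bar\varepsilon)$, and once it is at most $\bar\varepsilon$ it stays so. Until that time, integrating (12) gives

$$\ell-\varepsilon\le C(1+t)^{-1/(2-2a)}.$$

Since $1/(2-2a)\ge\frac12+b$, this proves (4).

Finally let $\varepsilon=0$. While $\ell>0$, (11) and (12) give $-\frac d{dt}\ell^a\ge c|\dot\theta|$, and we also have $|\dot\phi|\le\sqrt{\tau/2}\,|\dot\theta|$. When $\ell=0$, both velocities vanish. The trajectory therefore has length at most $C\ell_0^a=C\mathcal L(\theta_0,\phi_0)^b$, so it converges. By (4) its limit has $\mathcal L=0$, which means $Q_\theta=P$. ∎
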